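# An Exact Condition and a Sharp Guarantee for Index Policies in Families of Competing Markov Decision Processes with Influence

Claude

*Autonomous unpublished manuscript*

Glazebrook showed that a Nash index policy is optimal for a family of competing Markov decision processes with influence whenever each constituent has a dominating policy. We replace this hypothesis by a strictly weaker one, expressed through a problem with two stopping times. The new condition is sufficient, and it is necessary if optimality is to hold against every Markovian competitor. We then prove that, with no such hypothesis, some Nash index policy earns at least $1/e$ of the optimal reward, and that no larger constant is possible.

## 1. Introduction

Nash (1980) considered $N$ Markov chains, of which one is activated at each epoch while the others stay frozen. Activating chain $j$ at time $t$ earns its own discounted reward multiplied by $\prod_{i\ne j}Q_i\{X_i(t)\}$, where $Q_i$ is the *influence function* of chain $i$. Constant influence functions give the model of Gittins (1979). Nash proved that an index policy remains optimal. His indices can be negative, since a chain may be worth activating because doing so raises the returns of its competitors.

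Glazebrook (1993) allowed each chain to be a Markov decision process (MDP). His main result, Theorem 7 of that paper, extends a theorem of Whittle (1980). It requires each constituent to satisfy *Condition D*: a single policy must solve all members of one family of maximisation problems and one family of minimisation problems. It is then optimal to fix these policies and to choose between constituents by Nash indices. Related work falls into two groups:

1. *Influence without internal decisions.* Glazebrook and Greatrix (1995) and Crosbie and Glazebrook (2000a, b) develop alternative indices, conservation laws and suboptimality bounds for Nash's model. Denardo, Feinberg and Rothblum (2013) treat related multiplicative models.
2. *Internal decisions without influence.* Glazebrook (1982) gives a converse to Whittle's theorem, and Brown and Smith (2013) show that Whittle's integral bounds the optimal reward when his condition fails. For undiscounted selection problems, Scully and Doval (2024) and Chawla, Christou, Harlev and Scully (2024) study approximate forms of that condition. Chawla, Christou and Dang (2025), using a relaxation of Bowers, Lindgren and Waggoner (2025), show that in such problems a fraction $1-1/e$ of the optimum can be earned with the internal policies fixed in advance.

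When both features are present, we know of no result which says whether Condition D is needed, or how much index policies can lose without it. We answer both questions.

1. In Section 2 we introduce an *entry–retirement problem* and an associated Condition E, which is strictly weaker than Condition D. In Section 3 we prove that Condition E makes the Nash index policy optimal. Conversely, if an MDP fails Condition E, then no stationary policy for it yields an optimal index policy against a certain fixed competitor (Theorem 4).
2. In Section 4 we let any number $k$ of the constituents fail Condition E. With $n=\min(k+1,N)$, Nash index policies secure the fraction
$$\gamma_n=(1-1/n)^{n-1}>1/e\qquad(\gamma_1=1)$$
of the optimal reward (Theorem 8). The case $k=0$ contains Glazebrook's theorem. The internal policies need one bit of memory. Without it the worst-case fraction is exactly $1/N$ (Theorem 9).

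In Section 5 we show that $1/e$ is best possible, even for four-state stoppable bandit processes and internal policies with unlimited memory and randomisation. Thus the constant $1-1/e$ does not carry over to models with influence.

## 2. Nash indices and entry–retirement problems

An *MDP with influence* has the following parts:

1. A Borel state space $\Omega$ and finite nonempty action sets $A(x)$, drawn from a countable set.
2. A transition law $P(\cdot\mid x,a)$. We write $P_af(x)=\int f(y)P(dy\mid x,a)$.
3. A bounded reward function $R(x,a)\ge0$ and a bounded influence function $Q(x)\ge0$.
4. A discount rate $\alpha\in(0,1)$.

All data are Borel measurable. Policies and stopping times may be randomised and history dependent, and stopping times take values in $\{0,1,\ldots,\infty\}$. The word *stationary* will mean deterministic, stationary and Markov. If $X(t)$ and $a(t)$ are the state and action at time $t$, put
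$$Y(t)=\sum_{s<t}\alpha^sR\{X(s),a(s)\},\qquad Z(t)=\alpha^tQ\{X(t)\},\qquad Z(\infty)=0.$$
For $m,M\ge0$ define
$$
\begin{aligned}
h(x)&=\sup E_xZ(\tau),\\
G(x,M)&=\sup E_x\{Y(\tau)+MZ(\tau)\},\\
L(x,m)&=\sup E_x\{mZ(\sigma)-Y(\sigma)\},
\end{aligned}
$$
where the suprema are over policies and stopping times. In the notation of Glazebrook (1993), $G(x,M)=R^3(x,M)$ and $L(x,m)=-R^4(x,-m)$. He treats these two problems separately. We shall combine them along a single trajectory.

**Definition 1.** A *plan* consists of a policy and two stopping times $\sigma\le\tau$. The *entry–retirement problem* is to find
$$F(x,m,M)=\sup_{\text{plans}}E_x\{mZ(\sigma)+Y(\tau)-Y(\sigma)+MZ(\tau)\}.\tag{2.1}$$

So the process runs unpaid until it enters at $\sigma$, and then earns its rewards until it retires at $\tau$. Entry and retirement bring payments $m$ and $M$, each weighted by the influence at the time.

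With $m$ and $M$ suppressed, the optimality equations are
$$
\begin{aligned}
h&=\max\{Q,\ \max_a\alpha P_ah\}, & G&=\max\{MQ,\ \max_a[R(\cdot,a)+\alpha P_aG]\},\\
F&=\max\{mQ+G,\ \max_a\alpha P_aF\},\quad & L&=\max\{mQ,\ \max_a[-R(\cdot,a)+\alpha P_aL]\}.
\end{aligned}\tag{2.2}
$$
We use three standard facts about discounted problems with bounded rewards and finite action sets [Blackwell (1965)]. The value is the unique bounded Borel solution of the optimality equation. Any bounded Borel function satisfying the equation with $\ge$ in place of $=$ is at least the value. Any rule which always selects a maximising term is optimal.

Since $0\le Y(t)\le K:=\sup R/(1-\alpha)$, the definitions give
$$Mh\le G\le Mh+K,\qquad \max(mQ,\ mh-K)\le L\le mh,\tag{2.3}$$
$$(m+M)h\le F,\qquad mQ+G\le F\le L+G\le mh+G.\tag{2.4}$$
The functions $G(x,\cdot)$ and $L(x,\cdot)$ are convex, nondecreasing and Lipschitz uniformly in $x$. By (2.3) their right derivatives, written $G'$ and $L'$, increase to $h(x)$.

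For a stationary policy $\pi$, a superscript $\pi$ indicates that $A(x)$ has been replaced by $\{\pi(x)\}$. Everything above applies to $h^\pi,G^\pi,L^\pi$ and $F^\pi$. The next definition is Glazebrook's description of the Nash index in our notation.

**Definition 2.** A state $x$ is *influential* under $\pi$ if $h^\pi(x)>Q(x)$. The *Nash index* $I(\pi,x)$ is determined as follows.

(i) If $x$ is not influential, then $\{M:G^\pi(x,M)=MQ(x)\}=[I(\pi,x),\infty)$, with $I(\pi,x)=\infty$ when this set is empty.

(ii) If $x$ is influential, then $\{m:L^\pi(x,m)=mQ(x)\}=[0,-I(\pi,x)]$.

Every influential state is *preferred* to every noninfluential state. Within each class, larger indices are preferred.

The sets have the stated form. In (i), $G^\pi(x,M)-MQ(x)$ is continuous, nonnegative and nonincreasing. In (ii), $L^\pi(x,m)-mQ(x)$ is continuous, convex, nonnegative, unbounded and zero at $m=0$. Note also that, by (2.3),
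$$L^\pi(x,m)=mQ(x)\quad\text{for all }m\text{ if }x\text{ is not influential}.\tag{2.5}$$

**Lemma 1.** *For every stationary $\pi$, $F^\pi(x,m,M)=L^\pi(x,m)+G^\pi(x,M)$.*

**Proof.** The inequality $\le$ is in (2.4). For the reverse we may assume $M>0$, by continuity. Let $\sigma$ and $\tau$ be the entry times of $\{L^\pi=mQ\}$ and $\{G^\pi=MQ\}$. They attain $L^\pi$ and $G^\pi$, respectively. As $G^\pi\ge Mh^\pi$, no state of the second set is influential, so by (2.5) it is contained in the first. Hence $\sigma\le\tau$, and the resulting plan earns $L^\pi+G^\pi$. □

**Definition 3.** A stationary policy $\pi$ is *dominating* if $G^\pi=G$ and $L^\pi=L$ identically. It is *weakly dominating* if
$$F^\pi(x,m,M)=F(x,m,M),\qquad x\in\Omega,\quad m,M\ge0.$$
The MDP satisfies *Condition D* if it has a dominating policy and *Condition E* if it has a weakly dominating policy.

Both properties can be checked one action at a time. Given $\pi$, put
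$$
\begin{aligned}
\delta(x,a,M)&=G^\pi(x,M)-R(x,a)-\alpha P_aG^\pi(x,M),\\
\varepsilon(x,a,m)&=L^\pi(x,m)+R(x,a)-\alpha P_aL^\pi(x,m).
\end{aligned}
$$

**Lemma 2.** (i) *$\pi$ is dominating if and only if $\delta\ge0$ and $\varepsilon\ge0$ everywhere.*

(ii) *$\pi$ is weakly dominating if and only if, for all $x,a,m,M$,*
$$\delta(x,a,M)\ge0\quad\text{and}\quad\delta(x,a,M)+\varepsilon(x,a,m)\ge0.\tag{2.6}$$

(iii) *If $\delta\ge0$ everywhere, then $h^\pi\ge\alpha P_ah^\pi$ for all $a$, and $\varepsilon(x,a,m)\ge0$ at every noninfluential $x$.*

**Proof.** If $G^\pi=G$, then $\delta\ge0$ by (2.2). If $\delta\ge0$, then $G^\pi$ satisfies the equation for $G$ with $\ge$, so $G^\pi=G$. In the same way $L^\pi=L$ is equivalent to $\varepsilon\ge0$. This proves (i).

By Lemma 1, $\delta+\varepsilon=F^\pi-\alpha P_aF^\pi$. If $F^\pi=F$, this is nonnegative by (2.2). Taking $m=0$ in (2.4) then gives $G^\pi=G$, so that $\delta\ge0$. Conversely, (2.6) gives $G^\pi=G$, and therefore $F^\pi\ge mQ+G$ and $F^\pi\ge\alpha P_aF^\pi$ for all $a$. Hence $F^\pi\ge F$, which proves (ii).

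For (iii), divide $\delta\ge0$ by $M$ and let $M\to\infty$, using (2.3). This gives the first assertion. At a noninfluential $x$ we then have
$$L^\pi(x,m)=mh^\pi(x)\ge m\alpha P_ah^\pi(x)\ge\alpha P_aL^\pi(x,m).\qquad\square$$

Thus Condition D implies Condition E, and both reduce to Whittle's condition $G^\pi=G$ when $Q$ is constant. To see how they differ, add $\inf_M\delta(x,a,M)$ to $R(x,a)$ for each $a\ne\pi(x)$. This leaves $G^\pi$ and $L^\pi$ unchanged, and shows that $\pi$ is weakly dominating precisely when it can be made dominating by *raising* the rewards of actions it never uses. Condition D can therefore fail merely because an unused action pays too little.

**Example.** A task has influence $q$ until it is finished. Thereafter it has influence 1 and earns nothing. Processing it in mode $a$ earns $R_a$ and finishes it with probability $\phi_a$. Put
$$D_a=1-\alpha(1-\phi_a),\qquad v_a=R_a/D_a,\qquad\beta_a=\alpha\phi_a/D_a,$$
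and suppose that every $\beta_a>q$. If $\pi$ uses mode $b$, then in the unfinished state (2.2) gives $G^\pi=v_b+M\beta_b$ and $L^\pi=\max(mq,\ m\beta_b-v_b)$. Hence
$$\delta=D_a\{v_b-v_a+M(\beta_b-\beta_a)\},\qquad\varepsilon=D_a\{L^\pi+v_a-m\beta_a\}.$$
By Lemma 2, $\pi$ is weakly dominating if and only if $b$ maximises both $v_a$ and $\beta_a$. It is dominating if and only if $b$ also *minimises* $v_a/(\beta_a-q)$.

Take $\alpha=\frac12$, $q=0$ and two modes with $(R_a,\phi_a)=(3,1)$ and $(1,\frac12)$. Then $(v_a,\beta_a)=(3,\frac12)$ and $(\frac43,\frac13)$, so Condition E holds and Condition D fails.

## 3. Families of competing MDPs with influence

A *family* is formed from $N$ MDPs with influence which share the discount rate $\alpha$. Subscripts identify the constituents.

1. The state is $x=(x_1,\ldots,x_N)$.
2. At each epoch one constituent $j$ is activated with an action $a\in A_j(x_j)$. It moves according to its own transition law, and the others do not move.
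3. If this happens at time $t$, the reward is $\alpha^tR_j(x_j,a)\prod_{i\ne j}Q_i(x_i)$.

We write $\mathscr R(x,\psi)$ for the total expected reward of a policy $\psi$, and $V(x)$ for its supremum over all policies.

**Definition 4.** A *local policy* $\pi_i$ is a policy for constituent $i$ alone, using only its own history and its own independent randomisation. A policy for the family *obeys* $\boldsymbol\pi=(\pi_1,\ldots,\pi_N)$ if each activation of $i$ uses the action prescribed by $\pi_i$. For stationary $\pi_i$, a *Nash index policy* $\mathcal N(\boldsymbol\pi)$ obeys $\boldsymbol\pi$ and always activates a constituent whose state is most preferred under Definition 2. Ties are broken arbitrarily.

Entry–retirement problems arise inside families. Let $T$ be the deterministic process with one action per state and transitions
$$(m,M,0)\to(m,M,1)\to\partial\to\partial,\qquad m,M\ge0.$$
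With $\kappa=(1+m+M)^{-1}$, let the pair $(R,Q)$ equal $(\kappa m,0)$ at $(m,M,0)$, equal $(\kappa M/\alpha,\kappa/\alpha)$ at $(m,M,1)$, and vanish at $\partial$. These functions are bounded.

**Lemma 3.** *Let an MDP with influence in state $x$ compete with $T$ in state $(m,M,0)$. Each policy for the pair determines a plan for the MDP, and every plan arises in this way up to its retirement time. The policy earns $\kappa$ times the expectation in (2.1).*

**Proof.** Let $\sigma$ and $\tau$ count the activations of the MDP before the first and second activations of $T$. Since $T$ is deterministic, these are stopping times for the MDP, and any $\sigma\le\tau$ can be realised. The first two activations of $T$ earn $\kappa mZ(\sigma)$ and $\kappa MZ(\tau)$. The MDP earns rewards only between them. These are delayed by one epoch and multiplied by $\kappa/\alpha$, so they total $\kappa\{Y(\tau)-Y(\sigma)\}$. □

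**Theorem 4.** (i) *If $\hat\pi_i$ is weakly dominating for constituent $i$, $1\le i\le N$, then every Nash index policy $\mathcal N(\hat{\boldsymbol\pi})$ is optimal from every initial state.*

(ii) *Conversely, let $\pi$ be a stationary policy for an MDP with influence. If a Nash index policy based on $\pi$ is optimal from every initial state of the family formed by that MDP and $T$, then $\pi$ is weakly dominating.*

Part (i) can be deduced from Glazebrook's theorem by raising rewards as described after Lemma 2. We give a direct proof, which also yields a formula for $V$. It follows the verification method of Whittle (1980), with a second integral for the negative indices. A comparable division into two parts appears in Crosbie and Glazebrook (2000a).

**Proof.** For (ii), Lemma 3 shows that the optimal reward from $x$ and $(m,M,0)$ is $\kappa F(x,m,M)$, while a policy obeying $\pi$ earns at most $\kappa F^\pi(x,m,M)$. Hence $F^\pi=F$.

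We turn to (i). Within this proof $h_i,G_i,L_i$ carry a suppressed superscript $\hat\pi_i$ and are evaluated at $x_i$. By (2.3) the monotone limits
$$\bar g_i=\lim_{M\to\infty}\{G_i(M)-Mh_i\},\qquad\bar l_i=\lim_{m\to\infty}\{L_i(m)-mh_i\}$$
are bounded functions of $x_i$. By (2.4), $\Delta_i:=\bar g_i+\bar l_i\ge0$. Moreover
$$\int_M^\infty\{h_i-G_i'(s)\}\,ds=G_i(M)-Mh_i-\bar g_i,\tag{3.1}$$
and likewise for $L_i$. Define
$$
\Phi(x)=\int_0^\infty\Big\{\prod_ih_i-\prod_iG_i'(M)\Big\}dM+\int_0^\infty\Big\{\prod_ih_i-\prod_iL_i'(m)\Big\}dm+\sum_j\Delta_j\prod_{i\ne j}h_i.\tag{3.2}
$$
The first integrand lies between $0$ and $\sum_j(h_j-G_j')\prod_{i\ne j}h_i$, and similarly for the second. By (3.1), $\Phi$ is a bounded Borel function. We shall show that $\Phi=V$.

Fix $j$, and put $H=\prod_{i\ne j}h_i$ and $w=\prod_{i\ne j}Q_i(x_i)$. Define measures on $[0,\infty)$ by
$$\nu^+[0,M]=\prod_{i\ne j}G_i'(M),\qquad\nu^-[0,m]=\prod_{i\ne j}L_i'(m).$$
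Neither depends on $x_j$. Each has total mass $H$ and, by the bound just used, a finite first moment. By Fubini's theorem and (3.1), the first integral in (3.2) equals
$$h_j\int_0^\infty\{H-\nu^+[0,M]\}\,dM+\int_0^\infty\{h_j-G_j'(M)\}\,\nu^+[0,M]\,dM=\int G_j\,d\nu^+-\bar g_jH.$$
The second similarly equals $\int L_j\,d\nu^--\bar l_jH$. Consequently
$$\Phi(x)=\int G_j\,d\nu^++\int L_j\,d\nu^-+c\,h_j,\qquad c=\sum_{l\ne j}\Delta_l\prod_{i\ne j,l}h_i\ge0.\tag{3.3}$$

Since $L_i(0)=0$ and $L_i(m)\ge mQ_i(x_i)$, we have $\nu^-\{0\}\ge w$. Let $\nu^0$ be the measure obtained from $\nu^-$ by removing mass $w$ at $0$. For $a\in A_j(x_j)$ put
$$S(x,a)=\Phi(x)-wR_j(x_j,a)-\alpha P_a\Phi(x),$$
where $P_a$ acts on the $j$th coordinate. The measures $\nu^\pm$ have equal mass, and $\varepsilon_j(x_j,a,0)=R_j(x_j,a)$. So (3.3) gives
$$S(x,a)=\int\delta_j(x_j,a,M)\,\nu^+(dM)+\int\varepsilon_j(x_j,a,m)\,\nu^0(dm)+c\,(h_j-\alpha P_ah_j).\tag{3.4}$$
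Let $b=\inf_M\delta_j(x_j,a,M)$. By Lemma 2, $b\ge0$, $\varepsilon_j(x_j,a,\cdot)\ge-b$ and the last term of (3.4) is nonnegative. Hence
$$S(x,a)\ge bH-b(H-w)\ge0.\tag{3.5}$$

Now suppose that $x_j$ is most preferred and that $a=\hat\pi_j(x_j)$. We show that $S(x,a)=0$. By (2.2) under $\hat\pi_j$, we have $\delta_j(x_j,a,M)=0$ whenever $G_j(M)>MQ_j$, and $\varepsilon_j(x_j,a,m)=0$ whenever $L_j(m)>mQ_j$.

*Case 1: $x_j$ is influential.* Then $h_j>Q_j$, so $h_j=\alpha P_ah_j$. Also $G_j(M)\ge Mh_j>MQ_j$ for $M>0$, so by continuity $\delta_j$ vanishes for all $M\ge0$.

Put $m_0=-I_j(\hat\pi_j,x_j)$. Then $\varepsilon_j$ vanishes for $m>m_0$, and by continuity at $m_0$. Because $x_j$ is most preferred, Definition 2 and (2.5) give $L_i(m)=mQ_i$ on $[0,m_0]$ for all $i\ne j$. Thus $\nu^-[0,m]=w$ for $m<m_0$, and $\nu^0$ is carried by $[m_0,\infty)$. All three terms of (3.4) vanish.

*Case 2: $x_j$ is not influential.* Then no $x_i$ is influential, so $H=w$ and $\nu^0=0$. Put $M_0=I_j(\hat\pi_j,x_j)$, so that $\delta_j$ vanishes for $M<M_0$. If $M_0=\infty$, then also $h_j-\alpha P_ah_j=\lim_{M\to\infty}\delta_j/M=0$, and $S(x,a)=0$.

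If $M_0<\infty$, then $\delta_j$ vanishes at $M_0$ as well. This follows by continuity when $M_0>0$, and from $0\le\delta_j(x_j,a,0)\le G_j(0)=0$ when $M_0=0$. For $i\ne j$ we have $G_i(M)=Mh_i$ for $M\ge M_0$, and $L_i(m)=mh_i$ for all $m$. Hence $\nu^+$ is carried by $[0,M_0]$, and $\Delta_i=0$ for $i\ne j$, so that $c=0$. Again $S(x,a)=0$.

Together with (3.5), the two cases show that $\Phi$ solves the optimality equation of the family, and that $\mathcal N(\hat{\boldsymbol\pi})$ always selects a maximising action. □

A process with one action per state satisfies Condition E trivially, so we recover Nash's theorem.

**Corollary 5** [Nash (1980)]. *For stationary $\boldsymbol\pi$, the policy $\mathcal N(\boldsymbol\pi)$ is optimal among those which obey $\boldsymbol\pi$.*

## 4. Families for which Condition E fails

From now on $h_i,G_i,F_i$ are the unrestricted values of Section 2. We need a slightly larger class of local policies.

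**Definition 5.** A *two-phase policy* follows a stationary policy $\pi^0$ until the state first lies in a Borel set $B$, and a stationary policy $\pi^1$ from then on.

Such a policy becomes stationary when one bit, recording whether $B$ has been visited, is added to the state. Nash index policies and Corollary 5 therefore extend to two-phase policies.

By (2.2), every entry–retirement problem has an optimal plan with a two-phase policy. Let $\pi^0$ maximise $P_aF$ and let $\pi^1$ maximise $R(\cdot,a)+\alpha P_aG$. Enter on reaching $B=\{F=mQ+G\}$, and retire at the first time from then on at which $G=MQ$.

The key step is an upper bound on $V$ in terms of these problems.

**Lemma 6.** *For every family, every state $x$ and all $m,M\ge0$,*
$$V(x)\le(m+M)\prod_ih_i(x_i)+\sum_j\{F_j(x_j,m,M)-(m+M)h_j(x_j)\}\prod_{i\ne j}h_i(x_i).\tag{4.1}$$

**Proof.** By continuity we may take $m>0$. Put
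$$u_i(x_i)=\{F_i(x_i,m,M)-G_i(x_i,M)\}/m.$$
By (2.4), $Q_i\le u_i\le h_i$. Let $\Psi(x)$ be the right side of (4.1) minus $m\prod_iu_i(x_i)$. It suffices to prove $V\le\Psi$.

Fix $j$, and let $H$, $U$ and $w$ be the products over $i\ne j$ of $h_i$, $u_i$ and $Q_i$. Then $H\ge U\ge w$. Collecting the terms which involve $x_j$ gives
$$\Psi=HF_j+c\,h_j-U(F_j-G_j)=(H-U)F_j+UG_j+c\,h_j,$$
where
$$c=\sum_{l\ne j}\{F_l-(m+M)h_l\}\prod_{i\ne j,l}h_i\ge0$$
by (2.4). The three coefficients are nonnegative and do not depend on $x_j$. For any $a\in A_j(x_j)$, (2.2) therefore yields
$$\Psi(x)\ge UR_j(x_j,a)+\alpha P_a\Psi(x)\ge wR_j(x_j,a)+\alpha P_a\Psi(x).$$
Since $\Psi$ is bounded, $V\le\Psi$. □

The next lemma controls the interference between plans. When $p_i=d_i$ for all $i$, it is a version of the familiar throughput calculation for a collision channel; compare Massey and Mathys (1985).

**Lemma 7.** *Let $p_i,d_i\ge0$, $1\le i\le n$, satisfy $\sum_ip_i\le1$ and $\sum_id_i\le1$. After a relabelling, there are $\theta_i\in[0,1]$ such that*
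$$\theta_j\prod_{i<j}(1-\theta_id_i)\prod_{i>j}(1-\theta_ip_i)\ge\gamma_n,\qquad1\le j\le n.\tag{4.2}$$

**Proof.** The case $n=1$ is trivial, so let $n\ge2$. List first those $i$ with $d_i\le p_i$. The sequence
$$s_j=\sum_{i\le j}d_i+\sum_{i>j}p_i,\qquad0\le j\le n,$$
is then first nonincreasing and afterwards nondecreasing. So $s_j\le\max(s_0,s_n)\le1$. Put
$$c_i=\max(p_i,d_i),\qquad c=\min(1/n,c_1,\ldots,c_n),\qquad\lambda=\frac1{1-c},\qquad\theta_i=\frac{\lambda}{1+\lambda c_i}.$$
Since $1+\lambda c=\lambda$, each $\theta_i\le1$. For $0\le t\le c_i$,
$$1-\theta_it\ge1-\frac{\lambda t}{1+\lambda t}=\frac1{1+\lambda t}.$$

Fix $j$. Let $t_i=d_i$ for $i<j$, $t_j=c_j$ and $t_i=p_i$ for $i>j$. The left side of (4.2) is at least $\lambda/\prod_i(1+\lambda t_i)$. Now $\sum_it_i=\max(s_{j-1},s_j)\le1$ and $t_i\le c_i$, so $t:=\min_it_i\le c$. By the inequality of the arithmetic and geometric means,
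$$\prod_i(1+\lambda t_i)\le(1+\lambda t)\Big\{1+\frac{\lambda(1-t)}{n-1}\Big\}^{n-1}.$$
The logarithmic derivative of the right side in $t$ is nonnegative on $[0,1/n]$. The right side is therefore at most its value at $t=c$, which is $\lambda\{1+1/(n-1)\}^{n-1}=\lambda/\gamma_n$. □

**Theorem 8.** *Suppose that $k$ of the $N$ constituents fail Condition E, and let $\hat\pi_i$ be weakly dominating for each of the others. Let $\Pi$ be the set of those $\boldsymbol\pi$ which are two-phase for the former and agree with $\hat\pi_i$ for the latter. Then, with $n=\min(k+1,N)$,*
$$\sup_{\boldsymbol\pi\in\Pi}\mathscr R\{x,\mathcal N(\boldsymbol\pi)\}\ge\gamma_nV(x)\qquad\text{for every }x.\tag{4.3}$$
*In particular, for every family and every $x$, some Nash index policy based on two-phase policies earns at least $V(x)/e$.*

The proof relaxes the interaction between constituents to constraints on expectations, and fixes the local policies from a solution of the relaxation. That strategy is used by Guha and Munagala (2013), Bowers, Lindgren and Waggoner (2025) and Chawla, Christou and Dang (2025). Lemma 6 supplies a relaxation which is valid under influence.

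**Proof.** Denote the left side of (4.3) by $V_0(x)$.

*Step 1: reduction to $n$ constituents.* If $k<N$, merge the constituents satisfying Condition E into one MDP with influence. Its states, actions and rewards are those of the subfamily they form, and its influence function is the product of theirs. The decision problem is unchanged, and there are now $n$ constituents. Subscripts refer to these for the rest of the proof.

Call a plan for an unmerged constituent *admissible* if its policy is two-phase. Call a plan for the merged constituent admissible if it obeys the given weakly dominating policies. Every $F_j(x_j,m,M)$ is attained by an admissible plan. For unmerged constituents this was noted after Definition 5. For the merged one, apply Theorem 4(i) to its members together with $T$, and use Lemma 3.

To a plan for constituent $j$, started at $x_j$, attach the triple
$$q_j=EZ_j(\sigma_j),\qquad r_j=E\{Y_j(\tau_j)-Y_j(\sigma_j)\},\qquad q_j'=EZ_j(\tau_j).$$
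Any linear form in this triple with nonnegative coefficients has the same supremum over admissible plans as over all plans. If the coefficient of $r_j$ is positive, this follows from the preceding paragraph by scaling. If it is zero, it follows by continuity, since the triples are bounded.

*Step 2: combining plans.* Take one plan for each constituent, with the constituents labelled in any order. First run $1,\ldots,n$ in turn up to their entry times. Then run $1,\ldots,n$ in turn from entry to retirement. Thereafter continue in any way which obeys the policies of the plans.

In the second round constituent $j$ earns
$$\{Y_j(\tau_j)-Y_j(\sigma_j)\}\prod_{i<j}Z_i(\tau_i)\prod_{i>j}Z_i(\sigma_i).$$
This remains correct if an earlier run never ends, since the expression is then zero. The plans are independent and all rewards are nonnegative, so the policy earns at least
$$W=\sum_jr_j\prod_{i<j}q_i'\prod_{i>j}q_i.\tag{4.4}$$
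If the plans are admissible, the policy obeys some $\boldsymbol\pi\in\Pi$, and Corollary 5 gives $V_0(x)\ge W$.

Now $W$ is affine in each triple separately, with nonnegative coefficients. By Step 1, arbitrary plans can be replaced one at a time by admissible plans, with an arbitrarily small loss in $W$. Hence
$$V_0(x)\ge W\qquad\text{for all plans and all orders}.\tag{4.5}$$

*Step 3: choosing the plans.* Write $h_j$ for $h_j(x_j)$. Each constituent has an *idle plan*, in which $\sigma_j=\tau_j$ attains $h_j$. Its triple is $(h_j,0,h_j)$.

Suppose first that some $h_j=0$. Lemma 6 with $m=M=0$ gives $V(x)\le F_j(x_j,0,0)\prod_{i\ne j}h_i$. This bound equals $W$ when the plan for $j$ attains $F_j(x_j,0,0)$ and all other plans are idle. So $V_0(x)=V(x)$.

Otherwise put
$$p_j=1-q_j/h_j,\qquad d_j=1-q_j'/h_j,\qquad\rho_j=r_j/h_j.$$
These are nonnegative. The set $C_j$ of attainable vectors $(p_j,d_j,\rho_j)$ is bounded and contains the origin. It is convex, because plans may be randomised at time 0. Consider the programme
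$$\rho^*=\sup\Big\{\sum_j\rho_j:\ (p_j,d_j,\rho_j)\in C_j,\ \sum_jp_j\le1,\ \sum_jd_j\le1\Big\}.\tag{4.6}$$
Its objective and constraints are linear on a convex set, its value is finite, and the origin satisfies both constraints strictly. The Lagrange duality theorem [Luenberger (1969), Section 8.6] therefore gives $m,M\ge0$ with
$$\rho^*=m+M+\sum_j\sup_{C_j}(\rho_j-mp_j-Md_j)=m+M+\sum_j\Big\{\frac{F_j(x_j,m,M)}{h_j}-m-M\Big\}.$$
By Lemma 6, $V(x)\le\rho^*\prod_ih_i$.

Take any plans feasible for (4.6), and choose the order and the $\theta_j$ by Lemma 7. Independently for each $j$, use the given plan with probability $\theta_j$ and the idle plan otherwise. This multiplies $(p_j,d_j,\rho_j)$ by $\theta_j$. From (4.5), (4.4) and (4.2),
$$V_0(x)\ge\Big(\prod_ih_i\Big)\sum_j\rho_j\theta_j\prod_{i<j}(1-\theta_id_i)\prod_{i>j}(1-\theta_ip_i)\ge\gamma_n\Big(\prod_ih_i\Big)\sum_j\rho_j.$$
Taking the supremum over feasible plans gives (4.3). The final assertion follows because $\gamma_n>1/e$. □

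If we omit the merging and settle for $\gamma_N$, the construction never uses the product state space. For finite state spaces, (4.6) is a linear programme in the discounted state–action frequencies of each constituent before and after entry. Each replacement in Step 2 is then a dynamic programme for one constituent.

The extra bit of memory in Theorem 8 cannot be dispensed with.

**Theorem 9.** *For every family of $N$ constituents and every $x$, there is a stationary $\boldsymbol\pi$ with $\mathscr R\{x,\mathcal N(\boldsymbol\pi)\}\ge V(x)/N$. For each $N$, no larger constant is valid for all families and discount rates.*

**Proof.** Lemma 6 with $m=M=0$ gives
$$V(x)\le\sum_jG_j(x_j,0)\prod_{i\ne j}h_i(x_i).$$
To earn at least the $j$th term, run each $i\ne j$ under a stationary policy and stopping time attaining $h_i(x_i)$. Then run $j$ for ever under a stationary policy attaining $G_j(x_j,0)$. Choosing the largest term and applying Corollary 5 proves the first assertion.

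For the second, give each constituent states $0,1,2$, with $Q(0)=0$ and $Q(1)=Q(2)=1$, and start it at 0. In state 0 it may *wait*, moving to 1, or *finish*, earning 1 and moving to 2. State 1 leads back to 0, state 2 is absorbing, and there are no other rewards.

Let all constituents wait, and then let each in turn return to 0 and finish. This shows that $V(x)\ge N\alpha^{3N}$. Under stationary local policies, a constituent which waits never earns anything, while one which finishes has zero influence until it does so. Only the last to finish can be paid, so the total is at most 1. Now let $\alpha\uparrow1$. □

## 5. Families of stoppable bandit processes with influence

A *stoppable bandit process with influence* has two actions in each state. One is to *continue*. The other is to *invest*, which earns $(1-\alpha)\mu(x)\ge0$ and leaves the state unchanged. Glazebrook (1993) uses these processes to model routes to success in a research project.

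Conditions D and E coincide for this class. Indeed, let $\pi$ be weakly dominating. For the investment action, $\varepsilon=(1-\alpha)(L^\pi+\mu)\ge0$. For the continuation action, $\varepsilon\ge0$ by (2.2) if $\pi$ continues at $x$. If $\pi$ invests at $x$, then $x$ is not influential and Lemma 2(iii) applies. So Theorem 4(ii) shows that Glazebrook's condition is exact here.

When the condition fails, this class already contains the worst case for Theorem 8. The loss in part (i) below has the same origin as the factor $1/e$ for random access with local information in Qin and Berry (2003): exactly one of many independent agents has to come forward.

**Theorem 10.** *Fix $\alpha\in(0,1)$.*

(i) *For each $N\ge2$ there is a family of $N$ identical four-state stoppable bandit processes with influence, and a state $x$ with $V(x)>0$, such that every policy $\psi$ obeying any local policies satisfies*
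$$\mathscr R(x,\psi)\le\frac{N^{1/N}}{e\,(1-1/N)}\,V(x).$$

(ii) *There is a family consisting of one stoppable bandit process with influence and one process with a single action per state, and a state $x$ with $V(x)>0$, for which every such $\psi$ earns at most $V(x)/2$.*

**Proof.** Once local policies are fixed, the trajectories of the constituents in their own time can be generated in advance, independently of one another. Put $y_i=Y_i(\infty)$ and $z_i=\sup_tZ_i(t)$. However the trajectories are interleaved, constituent $j$ earns at most $y_j\prod_{i\ne j}z_i$. Hence
$$\mathscr R(x,\psi)\le\sum_jEy_j\prod_{i\ne j}Ez_i.\tag{5.1}$$

(i) The states are $u$ (untried), $s$ (success), $f$ (failure) and $c$ (closed). Continuing earns nothing. It takes $u$ to $s$ with probability $p=(\log N)/N$ and to $f$ otherwise, and it takes each of $s,f,c$ to $c$. Let $\mu(s)=\alpha^{-1}$ and $Q(c)=\alpha^{-2}$, and let $\mu$ and $Q$ vanish elsewhere. Start every constituent at $u$.

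Continue each constituent once. If any succeeds, keep one success, close all the other constituents and invest in that success for ever. This earns exactly 1 whenever a success occurs, so
$$V(x)\ge1-(1-p)^N\ge1-1/N.\tag{5.2}$$

Now fix any local policy for constituent $i$. Let $\eta\in\{2,3,\ldots,\infty\}$ be the first time, on its own clock, at which it occupies $c$. Then $z_i=\alpha^{\eta-2}$. Rewards can arise only at times $1,\ldots,\eta-2$, so
$$y_i\le\sum_{t=1}^{\eta-2}\alpha^{t-1}(1-\alpha)=1-z_i.$$
Also $y_i=0$ unless the constituent succeeds. Thus $t_i:=Ey_i\le p$ and $Ez_i\le1-t_i\le e^{-t_i}$. With $t=\sum_it_i$, (5.1) gives
$$\mathscr R(x,\psi)\le\sum_jt_je^{t_j-t}\le e^p\,te^{-t}\le e^{p-1}=N^{1/N}/e.$$
Combining this with (5.2) proves (i).

(ii) The first constituent starts in a state with $Q=0$ and $\mu=1$. Continuing earns nothing and leads to an absorbing state with $Q=\alpha^{-1}$ and no rewards. Summing the investment rewards as in (i) gives $y_1+z_1\le1$.

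The second starts in a state with $R=Q=0$. It moves with equal probabilities to one of two absorbing states, in which $(R,Q)$ equals $(0,\alpha^{-1})$ and $(\alpha^{-1}-1,0)$, respectively. So $Ey_2=Ez_2=\frac12$, and (5.1) gives $\mathscr R(x,\psi)\le\frac12$.

An unrestricted policy can activate the second constituent once and observe the result. After the first outcome it invests in the first constituent for ever. After the second it continues the first constituent once and then activates the second for ever. It earns 1 in either case, so $V(x)\ge1$. □

The zeros in these examples are inessential. Replacing them by small positive values of $Q$ and $\mu$ changes the rewards of all policies by a uniformly small amount. Theorems 8 and 10 together give our final result.

**Corollary 11.** *For every $\alpha\in(0,1)$,*
$$\inf\ \frac{\sup_{\boldsymbol\pi}\mathscr R\{x,\mathcal N(\boldsymbol\pi)\}}{V(x)}=\frac1e,$$
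*where the supremum is over two-phase policies and the infimum is over all families with discount rate $\alpha$ and all states with $V(x)>0$. The infimum is unchanged if the numerator is replaced by the best reward obtainable while obeying arbitrary local policies. If the infimum is restricted to $N=2$, or to families in which exactly one constituent fails Condition E, it equals $1/2$.*

We do not claim that $\gamma_N$ is best possible for a fixed $N\ge3$. For such $N$, Theorems 8 and 10 place the worst-case ratio between $\gamma_N$ and $e^{-1}+O(N^{-1}\log N)$.
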